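# The Cost of Representing Lipschitz Classifiers by Distance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A large margin classifier on a metric space can always be written with sums and minima of distance functions, and such an expression certifies its own Lipschitz constant. We ask whether a classifier which is easy to evaluate also has a short expression of this kind, if we give up most of its margin. The answer is negative in every normed space of large dimension $d$. Such a space contains a problem which is solved with constant margin in $O(d^2)$ arithmetic operations, while an expression with margin $\gamma\ge d^{-1/40}$ needs $\exp(c\gamma^5d^{1/7})$ steps. This holds even if the expression may reuse intermediate results, start from arbitrary convex 1-Lipschitz functions, and combine them by arbitrary nonexpansive binary operations.

For the maximum norm we construct a problem for which the bound is $c\gamma\exp(c\gamma^5d)$, even if the margin is required on only 51% of a suitable distribution. For every fixed small margin, this matches the nearest neighbor classifier on a net up to the constant in the exponent. For the same problem the optimal depth of an expression is of order $\gamma d$, for all $\gamma$ between $C(\log d)/d$ and a small constant.

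## 1. Introduction

Von Luxburg and Bousquet (2004) showed that on a metric space the inverse of the Lipschitz constant plays the role of a margin. By their representer theorems, the best margin is attained in the vector lattice generated by the distance functions to the training points. One solution is the nearest neighbor function

$$\tfrac12\big(\operatorname{dist}(x,X^-)-\operatorname{dist}(x,X^+)\big). \tag{1}$$

In their discussion they point to an obstacle. To work with a smaller class of decision functions, one has to read off Lipschitz constants from the parameters, and for most classes it is unclear how to do so. The basic tool is the calculus

$$L(f+g)\le L(f)+L(g),\quad L(af)\le|a|L(f),\quad L(\min(f,g))\le\max\{L(f),L(g)\}. \tag{2}$$

It justifies the linear programming machine (Graepel et al., 1999). It also underlies GroupSort networks with maximum norm constraints (Anil et al., 2019), $\ell_\infty$-distance nets and SortNets (Zhang et al., 2021, 2022).

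In this article we study what this way of controlling the margin costs. Formula (1) loses no margin, but it may have to store a net of the data. Suppose that the classes are separated with a large margin by a Lipschitz function which is cheap to evaluate. Can we find a short expression for which (2) certifies at least a small fraction of that margin?

We prove three negative results. In each of them a cheap 1-Lipschitz classifier has margin at least $1/200$.

1. For the maximum norm on $\mathbb R^d$ there is a problem for which certifying margin $\gamma$ takes $c\gamma\exp(c\gamma^5d)$ operations, at any depth (Theorem 5). Thus for every fixed small $\gamma$ the cost is $\exp(\Theta(d))$, as it is for (1).
2. For the same problem the smallest possible depth is $\Theta(\gamma d)$, provided that $C(\log d)/d\le\gamma\le\gamma_0$ for a constant $\gamma_0$ (Theorem 11).
3. Changing the norm does not help. Every normed space of large dimension $d$ has a subspace with a problem for which margin $\gamma\ge d^{-1/40}$ takes $\exp(c\gamma^5d^{1/7})$ operations (Theorem 13). This includes the earth mover's distance over any finite ground metric with sufficiently many points.

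The closest earlier work is Zhang et al. (2022). They show that norm constrained networks with coordinatewise activations can lose a factor $d$ in the margin, but this loss disappears once minima and maxima are allowed. For networks with these operations they obtain a linear depth bound by counting Boolean functions, which does not give an example that is cheap to evaluate. Networks with spectral norm constraints use a different certificate, and we do not treat them (see Goujon, 2026, and Huang, 2027).

Our question resembles the separation of monotone or hazard-free circuits from general circuits (Tardos, 1988; Ikenmeyer et al., 2019), and we borrow the rectangle formalism of that area. Its lower bounds do not seem to give our results. The obvious reduction only excludes margins above one half of the optimum, and the explicit bounds surveyed by Cavalar et al. (2025) stop at $\exp(d^{1/2-o(1)})$. Our main tool is Lemma 8. It says that after discarding an exponentially small set, the neighborhood of any set with the symmetries of our problem has only exponentially few sensitive points.

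Section 2 defines the expressions we consider, and Section 3 constructs the problem for the maximum norm. We bound the size in Section 4 and the depth in Section 5. General norms are treated in Section 6. An entropy estimate is proved in the appendix.

## 2. Lipschitz Circuits

The letters $c,C$ denote positive universal constants whose values may change. We write $[m]=\{1,\dots,m\}$. A 1-Lipschitz function $g$ has *margin* $\gamma$ on two classes $X^+,X^-$ if $g\ge\gamma$ on $X^+$ and $g\le-\gamma$ on $X^-$.

**Definition 1 (Lipschitz circuit)** *A Lipschitz circuit of size $S$ on a normed space is a sequence of real functions $g_1,\dots,g_S$. Each $g_i$ is either an* input, *that is an arbitrary convex 1-Lipschitz function, or has the form $g_i=\varphi_i(g_j,g_k)$ with $j,k<i$, where*
$$|\varphi_i(a,b)-\varphi_i(a',b')|\le\max\{|a-a'|,|b-b'|\}.$$
*The output is $g_S$. The depth is the largest number of operations on a path from an input to the output.*

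Every $g_i$ is 1-Lipschitz. The inputs include all linear functionals of norm at most one and the distance functions to all points and convex sets.

Suppose that $f$ is built in $S$ steps from distance functions and constants by sums, scalar multiples, minima and maxima. Let $\hat L(f)>0$ be the bound obtained from (2). Dividing each intermediate function by its own bound, and absorbing constants into the operations, gives a circuit of size at most $S$ for $f/\hat L(f)$. So lower bounds for circuits apply to every margin certified by (2).

The usual operations with $W$ arguments are covered as well. An affine function whose weights have $\ell_1$-norm at most one, a maximum, or an order statistic can be computed by $O(W\log W)$ binary operations in depth $O(\log W)$. For order statistics this uses the sorting network of Ajtai et al. (1983).

We will use one rescaling. If the inputs are $\Lambda$-Lipschitz instead of 1-Lipschitz, then $g_1/\Lambda,\dots,g_S/\Lambda$ is a Lipschitz circuit.

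Finally we need expander graphs (cf. Hoory et al., 2006). There is a constant $C_0\ge1$ such that for every even $n\ge4$ some 3-regular graph $(V,E)$ on $n$ vertices satisfies

$$\frac1{n^2}\sum_{u,v\in V}\|F_u-F_v\|_r^r\le\frac{C_0}{n}\sum_{uv\in E}\|F_u-F_v\|_r^r \tag{3}$$

for $r\in\{1,2\}$ and all families $(F_u)$ in an $L_r$-space. For real numbers $F_u$ these inequalities express edge expansion and the spectral gap. The general case follows by integration.

## 3. A Problem with a Large Margin

In Sections 3 to 5 the norm on $\mathbb R^d$ is the maximum norm. Fix a graph satisfying (3), and put $m=45$ and $d=m^3n$. A point of $\mathbb R^d$ consists of one $m\times m\times m$ block for each vertex.

### 3.1 The Data

Let $t=(t_e)_{e\in E}$ be nonzero vectors in $\mathbb R^m$, let $\hat t_e=t_e/\|t_e\|_\infty$, and let $s\in\{\pm1\}^V$. If $e,e',e''$ are the edges at $v$, in a fixed order, define the block

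$$x(t,s)_v=s_v\;\hat t_e\otimes\hat t_{e'}\otimes\hat t_{e''}.$$

The label of this point is $y=\prod_v s_v$. We denote the two classes by $X^\pm$ and their union by $X\subset[-1,1]^d$. This is a continuous relative of Tseitin's parity formulas on expanders (Urquhart, 1987).

**Lemma 2 (Distance of the classes)** *The distance between $X^+$ and $X^-$ is at least 1.*

**Proof** A choice of one index $i_e\in[m]$ for each edge selects one entry in each block. The product of the selected entries of $x(t,s)$ is

$$y\prod_e\hat t_{e,i_e}^{\,2}. \tag{4}$$

Given $x\in X^+$, choose the indices so that all its selected entries are $\pm1$. Their product is 1. For $x'\in X^-$ the product of the same entries is at most 0. Hence one of them vanishes or has the opposite sign. ■

Two kinds of maps will be important. For a vertex $u$, the map $\sigma_u$ negates $s_u$. It negates one block of $x$ and changes the label. For an edge $e=uv$, the map $\tau_e$ negates $t_e$, $s_u$ and $s_v$. It changes neither the point nor the label. A set, function or distribution of parameters is called *invariant* if all $\tau_e$ preserve it. All these maps commute.

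For a nonempty set $U\subset V$, the average of the points $\sigma_ux$, $u\in U$, has distance at most $2/|U|$ from $x\in X$. So every input $\psi$ satisfies

$$\psi(x)\le\max_{u\in U}\psi(\sigma_ux)+\frac2{|U|}. \tag{5}$$

This is the only way in which convexity enters Sections 4 and 5.

### 3.2 Classifiers for the Data

**Lemma 3 (Upper bound)** *Let $0<\gamma\le\gamma_0:=1/(120m)$. There is a circuit of size at most $Cn^2\log(1/\gamma)e^{C\gamma n}$ and depth at most $C(\gamma n+\log(n/\gamma))$ whose output satisfies $yg(x)\ge\gamma$ whenever $x$ is within $1/10$ of a data point with label $y$. It uses only coordinates, constants, affine operations, minima and maxima.*

**Proof** For each edge $e$ fix an endpoint. Let $a_{e,i}(x)$ be the largest modulus of an entry in the block of this endpoint whose index for $e$ is $i$. On the data we have $a_{e,i}=|\hat t_{e,i}|$. For $\theta\in[0.7,0.8]^E$ put

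$$b_{e,i}=\min\Big(a_{e,i}-\theta_e,\ \min_{i'<i}(\theta_e-a_{e,i'})\Big),\qquad p_v=\max_{i,j,k}\min\big(b_{e,i},b_{e',j},b_{e'',k},x_{v,ijk}\big).$$

The number $\max(\min(a,b),\min(-a,-b))$ has the sign of $ab$ and modulus $\min(|a|,|b|)$. Combine the $p_v$ by this operation along a balanced tree. The result $g_\theta$ has size $O(n)$ and depth $O(\log n)$.

Let $x$ be within $1/10$ of $x(t,s)$, and assume first that $\kappa:=\min_{e,i}|a_{e,i}(x)-\theta_e|>0$. For each $e$ there is a first index $i_e$ with $a_{e,i_e}>\theta_e$. Then $b_{e,i_e}\ge\kappa$, and $b_{e,i}\le-\kappa$ for all other $i$. As $|\hat t_{e,i_e}|\ge0.6$, the selected entries of $x(t,s)$ have modulus at least $0.216$. The selected entries of $x$ therefore have the same signs and modulus at least $0.1$. By (4),

$$yg_\theta(x)\ge\min(\kappa,0.1).$$

By continuity in $\theta$ this also holds for $\kappa=0$.

Now round the numbers $a_{e,i}(x)$ to multiples of $\gamma$. There are at most $(3/\gamma)^{m|E|}$ outcomes. For each outcome, a uniformly random $\theta$ keeps distance $3\gamma$ from the rounded values with probability at least $(1-60m\gamma)^{|E|}\ge e^{-C\gamma n}$. In this case $\kappa\ge2\gamma$. By the union bound, some list of at most $Cn\log(1/\gamma)e^{C\gamma n}$ vectors $\theta$ contains such a vector for every outcome. We take $g=\frac12(\max_\theta g_\theta+\min_\theta g_\theta)$ over this list. ■

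For $\gamma=1/n$ this circuit is small, but so is its margin. One multiplication, which circuits are not allowed to perform, restores the margin.

**Theorem 4 (A cheap classifier with constant margin)** *For $n\ge1/\gamma_0$ there is a 1-Lipschitz function $f:\mathbb R^d\to\mathbb R$ with margin $1/200$ on $X^\pm$ which is computed by a ReLU network of size $O(d^2\log d)$ and depth $O(\log d)$.*

**Proof** Let $\eta=1/200$. For an edge $e$ let $\pi_e$ be the projection onto the blocks of its endpoints, and let $N_e\subset\pi_eX$ be an $\eta$-net. Its size is bounded by a constant. The function

$$\delta(x)=\max_e\operatorname{dist}(\pi_ex,N_e)$$

is 1-Lipschitz and at most $\eta$ on $X$. We claim that $\delta(x)\le2\eta$ implies $\operatorname{dist}(x,X)\le18\eta<1/10$.

First consider two tensors $\pm a\otimes b\otimes c$ and $\pm a'\otimes b'\otimes c'$ at distance at most $\kappa<1$, all of whose factors have norm one. Fixing indices with $|b_jc_k|=1$ gives $\|a-\alpha a'\|_\infty\le\kappa$ for some $|\alpha|\le1$. Then $|\alpha|\ge1-\kappa$, so $a$ is within $2\kappa$ of $a'$ or $-a'$.

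For each $e$ choose a data point $x^e$ with $\|\pi_e(x-x^e)\|_\infty\le2\eta$, and let $t_e$ be its normalized factor for the edge $e$. If $e,e',e''$ meet at $v$, the blocks $x^e_v,x^{e'}_v,x^{e''}_v$ are within $4\eta$ of each other. By the previous paragraph, $x^e_v$ is within $16\eta$ of $\pm t_e\otimes t_{e'}\otimes t_{e''}$. This proves the claim.

Let $g$ be the function of Lemma 3 for $\gamma=1/n$, and put

$$\rho=\max(2\eta-\delta,0),\qquad f=\max\big(-\rho,\min(\rho,ng)\big).$$

Where $\rho>0$ we have $|ng|\ge1$. Hence $f$ is continuous and $|f|=\rho$ everywhere. If $f(x)f(x')\ge0$, then $|f(x)-f(x')|=|\rho(x)-\rho(x')|$. Otherwise we split the segment from $x$ to $x'$ at a zero of $f$. In both cases $|f(x)-f(x')|\le\|x-x'\|_\infty$. Finally, $yf\ge\eta$ on the data. ■

## 4. The Size of a Circuit

Formula (1), applied to $1/4$-nets of the two classes, is a circuit of size $e^{Cd}$ with margin $3/8$. We now show that no fixed margin can be obtained at subexponential cost.

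**Theorem 5 (Size bound)** *For every $0<\gamma\le1$ there is a distribution $P$ on $X$, with equally likely labels, such that every Lipschitz circuit whose output satisfies $P(yg(x)\ge\gamma)\ge0.51$ has size*
$$S\ge c\gamma\exp(c\gamma^5d).$$
*In particular, this bound holds for every circuit with margin $\gamma$ on $X^\pm$.*

The proof has three steps. We first replace the circuit by a sequence of rectangles. Then we enlarge their sides slightly, which makes them insensitive to most of the maps $\sigma_u\sigma_v$. Finally we follow the enlarged rectangles from the output to an input and contradict (5).

### 4.1 From Circuits to Rectangles

A *rectangle* is a set $A\times B$ with $A\subset X^+$ and $B\subset X^-$. We call it *elementary* if there are an input $\psi$ and a number $a$ such that $\psi\le a$ on one side and $\psi\ge a+\gamma$ on the other. A *derivation* is a sequence of rectangles, each of which is elementary or contained in the union of two earlier ones. This is the dag-like form of the game of Karchmer and Wigderson (1990); see Razborov (1995) and Garg et al. (2020).

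**Lemma 6 (Derivations)** *Let $g$ be the output of a circuit of size $S$. If the rectangle $\{x\in X^+:g\ge\gamma\}\times\{x\in X^-:g\le-\gamma\}$ is nonempty, it has a derivation of length at most $(CS/\gamma)^7$.*

**Proof** Let $\varepsilon=\gamma/(3S)$ and $r_i=\lfloor g_i/\varepsilon\rfloor$. As $X$ has diameter at most 2, each $r_i$ takes at most $Q=8S/\gamma$ values on $X$. Put $k_i=3S+2i$. By induction on $i$ we derive all nonempty rectangles

$$\{x\in X^+:r_i=a\}\times\{x'\in X^-:r_i=b\},\qquad|a-b|\ge k_i.$$

On such a rectangle the values of $g_i$ on the two sides are separated by a gap of length $(k_i-1)\varepsilon\ge\gamma$. So it is elementary if $g_i$ is an input.

If $g_i=\varphi_i(g_j,g_k)$, split the rectangle according to the values of $r_j$ and $r_k$ on both sides. For any pair in it, $g_j$ or $g_k$ differs by more than $(k_i-1)\varepsilon$. The corresponding rounded values differ by more than $k_i-2\ge\max(k_j,k_k)$. Hence each of the at most $Q^4$ pieces lies in a rectangle which has already been derived. We unite the pieces first along one side and then along the other. All partial unions are rectangles, and $2Q^4$ steps suffice.

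On the rectangle of the lemma, $r_S$ differs by at least $6S-1\ge k_S$. It is assembled in the same way from at most $Q^2$ pieces. The total length is at most $2SQ^6+2Q^2$. ■

### 4.2 A Discrete Model

We fix the parameters

$$\lambda=\frac1{200},\quad c_1=\frac{\lambda^2}{10^4C_0},\quad q=\lceil q_0\gamma^{-1/9}\rceil,\quad K=c_1q^{-44}n,$$

where $q_0$ is a sufficiently large universal constant. Then $c\gamma^5n\le K\le\gamma n$. We may assume $K\ge1000$, since otherwise the bound in Theorem 5 is below 1 for small $c$.

We generate each coordinate $t_{e,i}$ as a sum of $q^{20}$ signs, a few of which may be erased. Let $J=E\times[m]\times[q^{20}]$ and $N=|J|$. Let $\Omega_j$ be the set of pairs $(\xi,s)$, where $\xi\in\{-1,0,1\}^J$ has exactly $j$ zeros and $s\in\{\pm1\}^V$. We denote the uniform distribution on $\Omega_j$ by $\mu_j$. We write $w\preceq z$ if $z$ arises from $w$ by replacing some entries of $\xi$ by zeros.

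Put $t_{e,i}=\sum_l\xi_{e,i,l}$. If all $t_e$ are nonzero, this associates a data point $x(w)$ with $w=(\xi,s)$. The maps $\sigma_u$ act as before. For $e=uv$, the map $\tau_e$ negates $s_u$, $s_v$ and all entries $\xi_{e,i,l}$.

Call $z$ *tame* if each edge $e$ carries at most 22 zeros and satisfies $\|t_e\|_\infty\ge q^9$. If $z$ is tame and $w\preceq z$, their normalized vectors $\hat t_e$ differ by at most $44q^{-9}$. Therefore

$$\|x(w)-x(z)\|_\infty\le132q^{-9}\le\gamma/4. \tag{6}$$

We claim that there is an integer $L$ with

$$L\ge\tfrac12q^{-22}N\ge3\qquad\text{and}\qquad\mu_L(\text{tame})\ge e^{-K/4}. \tag{7}$$

To see this, start from uniform signs and erase each one independently with probability $p=q^{-22}$. An edge carries 23 or more zeros with probability at most $(mq^{-2})^{23}$. Given that it carries fewer, and given their positions, its 45 sums are independent. Each of them has modulus below $q^9$ with probability at most $3/q$. So an edge violates tameness with probability at most $Cq^{-45}$.

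The edges are independent. For large $q_0$ the result is therefore tame with probability at least $e^{-K/8}$. By Chernoff's bound, there are fewer than $pN/2$ zeros with probability at most $e^{-pN/8}\le e^{-K}$. Conditioning on the number of zeros gives (7).

We can now define the distribution $P$. Choose a tame $z\in\Omega_L$ uniformly, fill its zeros with independent signs to obtain $w\in\Omega_0$, and output $x(w)$. By (7), the densities of $z$ and $w$ with respect to $\mu_L$ and $\mu_0$ are at most $e^{K/4}$.

### 4.3 Neighborhoods Are Insensitive

The next lemma says that between two distributions of high entropy which can be coupled by erasures, there is a nearly symmetric one. Its proof is in the appendix.

**Lemma 7 (Interpolation)** *Let $(w,z)$ be a random pair in $\Omega_0\times\Omega_L$ with $w\preceq z$, where $L\ge3$. Assume that both marginals are invariant and have densities at most $e^B$. Then there are $\ell$ and a function $h\in L_2(\mu_\ell)$ of norm one with the following properties.*

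1. *Every point of the support of $h$ lies above a possible value of $w$ and below a possible value of $z$.*
2. $\displaystyle\frac1{n^2}\sum_{u,v}\|h-h\circ\sigma_u\sigma_v\|_2^2\le\frac{1000\,C_0BN^2}{L^2n}.$

For $W\subset\Omega_0$ let $W^\uparrow=\{z\in\Omega_L:w\preceq z\text{ for some }w\in W\}$. A point $z\in W^\uparrow$ is *sensitive* if $\sigma_v\sigma_uz\notin W^\uparrow$ for at least $\lambda^2n^2$ pairs $(u,v)\in V^2$.

**Lemma 8 (Few sensitive points)** *Let $W_1,\dots,W_R\subset\Omega_0$ be invariant. There is a set $F\subset\Omega_0$ with $\mu_0(F)\le Re^{-K}$ such that, for every $r$, the sensitive points of $(W_r\setminus F)^\uparrow$ have measure less than $e^{-K}$.*

**Proof** Among all invariant sets $F$, choose one which minimizes

$$\mu_0(F)+e^{-K}\sum_r\mu_L\big((W_r\setminus F)^\uparrow\big).$$

Comparison with the empty set gives $\mu_0(F)\le Re^{-K}$.

Fix $r$ and put $W=W_r\setminus F$. For an invariant set $Z'\subset W^\uparrow$, let $\Gamma(Z')$ be the set of points of $W$ below some point of $Z'$. Adding $\Gamma(Z')$ to $F$ removes $Z'$ from $W^\uparrow$ and enlarges none of the other sets. By minimality,

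$$\mu_L(Z')\le e^K\mu_0(\Gamma(Z')). \tag{8}$$

The set $Z$ of sensitive points of $W^\uparrow$ is invariant. Suppose that $\mu_L(Z)\ge e^{-K}$. Consider the orbits of the group generated by the $\tau_e$. Give each orbit $O\subset Z$ the supply $\mu_L(O)/\mu_L(Z)$, and each orbit $O'\subset W$ the capacity $e^K\mu_0(O')/\mu_L(Z)$. Join two orbits if they contain comparable points. By (8) and the max-flow min-cut theorem, the whole supply can be shipped.

Choose a pair of orbits according to this flow, and then a uniformly random comparable pair from them. Each of the two points is uniform on its orbit. We obtain a random pair $w\preceq z$ with $w\in W$ and $z$ uniform on $Z$. Both marginals are invariant and have densities at most $e^{2K}$. Lemma 7 and (7) give a function $h$ with

$$\frac1{n^2}\sum_{u,v}\|h-h\circ\sigma_u\sigma_v\|_2^2\le8000\,C_0c_1<\lambda^2. \tag{9}$$

On the other hand, let $h(w')\ne0$ and choose $z\in Z$ above $w'$. If also $h(\sigma_u\sigma_vw')\neq0$, then some point of $W$ lies below $\sigma_u\sigma_vw'$, and hence $\sigma_u\sigma_vz\in W^\uparrow$. As $z$ is sensitive, $h(\sigma_u\sigma_vw')=0$ for at least $\lambda^2n^2$ pairs. So the left side of (9) is at least $\lambda^2\|h\|_2^2=\lambda^2$, a contradiction. ■

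Discarding a small exceptional set for each node is familiar from monotone lower bounds (Haken, 1995; Garg et al., 2020). What matters here is that the same enlargement is used at all nodes. No error accumulates along the circuit, and so the depth does not enter the bound.

### 4.4 Following the Derivation

Assume that the output of a circuit satisfies $P(yg(x)\ge\gamma)\ge0.51$, and take the derivation of Lemma 6. For each side $A$ of each of its rectangles, consider the invariant set $\{w\in\Omega_0:x(w)\text{ is defined and lies in }A\}$. Let $R$, which is twice the length of the derivation, be the number of these sets. We suppose that

$$R\le e^{K/2} \tag{10}$$

and derive a contradiction. Let $F$ be given by Lemma 8, and abbreviate $A^*=\{w\notin F:x(w)\in A\}^\uparrow$.

The *neighbors* of $z\in\Omega_L$ are the $n$ points $\sigma_uz$. Neighbors of tame points are tame. Declare a point *bad* if it is a sensitive point of one of the $R$ sets $A^*$. Then, as long as some other point has more than $2n/3$ bad neighbors, declare it bad as well. The remaining points are *good*, and each of them has at least $n/3$ good neighbors.

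Each step of this process lowers the number of edges leaving the bad set by more than $n/3$. Initially this number is at most $n$ times the number of bad points. So the bad set grows by a factor of at most 4, and its final measure is at most $4e^{-K/2}$.

Call a rectangle $A\times B$ of the derivation *alive* if some good tame point in one of the sets $A^*,B^*$ has more than $\lambda n$ good neighbors in the other one.

**Lemma 9 (Amplification)** *If a good point $z\in A^*$ has more than $\lambda n$ good neighbors in $B^*$, then one of these has more than $2\lambda n$ good neighbors in $A^*$. The same holds with the sides exchanged.*

**Proof** The point $z$ is not sensitive. Hence for one of the given neighbors $\sigma_uz$ there are fewer than $\lambda n$ vertices $v$ with $\sigma_v\sigma_uz\notin A^*$. This neighbor has more than $(1/3-\lambda)n>2\lambda n$ good neighbors in $A^*$. ■

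**Proof of Theorem 5** We establish three facts.

*The last rectangle $A\times B$ is alive.* Draw $(w,z)$ as in the definition of $P$. With probability at least $0.51$ we have $x(w)\in A\cup B$. The probability of $w\in F$ is at most $e^{-K/4}$, and the probability that $z$ is bad is at most $4e^{-K/4}$. So the good points of $A^*\cup B^*$ make up at least a fraction $0.505$ of the tame points. For a uniformly random vertex $u$, both $z$ and $\sigma_uz$ are such points with probability at least $0.01$. Since they have different labels, they then lie on different sides. As $0.01>\lambda$, the rectangle is alive.

*If an alive rectangle lies in the union of two others, one of these is alive.* The inclusion $A\times B\subset(A_1\times B_1)\cup(A_2\times B_2)$ implies the same inclusion for the enlarged sides. By Lemma 9, some good tame point forms pairs in $A^*\times B^*$ with more than $2\lambda n$ good neighbors. More than $\lambda n$ of these pairs lie in the same set $A_i^*\times B_i^*$.

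*An elementary rectangle is not alive.* Suppose it is, and let $\psi$ and $a$ be as in the definition. Using Lemma 9 to change sides if necessary, we find a tame point $z$ on the enlarged side where $\psi\ge a+\gamma$, with more than $\lambda n$ neighbors $\sigma_uz$ on the other enlarged side. By (6),

$$\psi(x(z))\ge a+3\gamma/4\qquad\text{and}\qquad\psi(\sigma_ux(z))\le a+\gamma/4$$

for all these $u$. Now (5) gives $\gamma/2\le2/(\lambda n)$, that is $\gamma n\le800$. This contradicts $\gamma n\ge K\ge1000$.

The three facts are incompatible, so (10) is false. By Lemma 6 we get $2(CS/\gamma)^7>e^{K/2}$, and $K\ge c\gamma^5d$ finishes the proof. ■

## 5. The Depth of a Circuit

For the depth we can determine the exact dependence on the margin. In this section the $t_e$ are uniform on the Euclidean unit sphere of $\mathbb R^m$, and $s$ is uniform. We denote the joint distribution by $\mu$ and regard functions of $x(t,s)$ as invariant functions of $(t,s)$.

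The map $t\mapsto x(t,s)$ is Lipschitz with constant $\Lambda=6\sqrt m$ for the distance $\max_e\|t_e-t_e'\|_2$. So every 1-Lipschitz function $g$ satisfies $\sum_e|\nabla_eg|\le\Lambda$ almost everywhere, where $\nabla_e$ is the gradient on the sphere of $t_e$.

Integration along a random half great circle gives $\int|F(t)-F(-t)|\le\pi\int|\nabla F|$ on a single sphere. For an invariant function, negating $t_e$ has the same effect as applying $\sigma_u\sigma_v$, where $e=uv$. Together with (3) this shows that every invariant Lipschitz function $F$ satisfies

$$\frac1{n^2}\sum_{u,v}\|F-F\circ\sigma_u\sigma_v\|_1\le\frac{\pi C_0}n\int\sum_e|\nabla_eF|\,d\mu. \tag{11}$$

Let $Q_a^g(x)$ be the $\lceil an\rceil$-th largest of the numbers $g(\sigma_ux)-g(x)$, $u\in V$. Put

$$\beta=\frac n{128\pi C_0\Lambda},\qquad\Psi_a(g)=\int e^{\beta Q_a^g}\,d\mu.$$

**Lemma 10 (Comparison of quantiles)** *Every 1-Lipschitz function $g$ satisfies $\Psi_{1/8}(g)\le120\,\Psi_{1/2}(-g)$.*

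**Proof** Let $\omega=e^{\beta Q^g_{1/8}}$ and $F_b=\omega\max(1-|\beta g-b|,0)$ for $b\in\mathbb R$. As $Q^g_{1/8}$ is 2-Lipschitz in $x$, we have

$$\int_{\mathbb R}\sum_e|\nabla_eF_b|\,db\le4\Lambda\beta\omega.$$

If $|g(x')-g(x)|\ge2/\beta$, then $b\mapsto F_b(x)$ and $b\mapsto F_b(x')$ are never both positive, and so $\int|F_b(x)-F_b(x')|\,db\ge\omega(x)$.

Draw $x$ with density proportional to $\omega$, and draw $u,v$ uniformly. Integrating (11) over $b$ shows that the event $|g(\sigma_v\sigma_ux)-g(x)|\ge2/\beta$ has probability at most $4\pi C_0\Lambda\beta/n=1/32$. By Markov's inequality, the pairs $(x,u)$ for which it occurs for more than half of all $v$ have probability at most $1/16$.

Moreover, $g(\sigma_ux)-g(x)\ge Q^g_{1/8}(x)$ holds with probability at least $1/8$. So with probability at least $1/16$,

$$Q^{-g}_{1/2}(\sigma_ux)\ge Q^g_{1/8}(x)-2/\beta.$$

Since $\sigma_u$ preserves $\mu$, this gives $\Psi_{1/2}(-g)\ge\Psi_{1/8}(g)/(16e^2)$. ■

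**Theorem 11 (Optimal depth)** *Every Lipschitz circuit with margin $\gamma$ on $X^\pm$ has depth at least $c\gamma d-2$. For $C(\log d)/d\le\gamma\le\gamma_0$ the smallest possible depth is $\Theta(\gamma d)$.*

**Proof** Let $\Psi(g)=\max\{\Psi_{1/8}(g),\Psi_{1/8}(-g)\}$. For an input $\psi$, inequality (5) gives $Q_{1/8}^{-\psi}\le16/n$. With Lemma 10 we get $\Psi(\psi)\le120e^{16\beta/n}\le480$.

Now let $g=\varphi(g_1,g_2)$. Each increment of $\pm g$ is at most the largest of the corresponding increments of $g_1,-g_1,g_2,-g_2$. By the pigeonhole principle, $Q_{1/2}^{\pm g}$ is at most the largest of their four quantiles $Q_{1/8}$. Lemma 10 therefore gives

$$\Psi(g)\le480\max\{\Psi(g_1),\Psi(g_2)\}.$$

So the output of a circuit of depth $T$ satisfies $\Psi(g)\le480^{T+1}$. If it has margin $\gamma$, then $Q_{1/8}^g\ge2\gamma$ on $X^-$, and hence $\Psi(g)\ge\frac12e^{2\beta\gamma}$. This proves the lower bound. The upper bound is Lemma 3. ■

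For example, consider a network with $k$ layers of width at most $W\ge d$, built from the operations listed in Section 2. Whatever its parameters are, its margin on $X^\pm$ is at most $Ck(\log W)/d$.

## 6. Choosing the Norm

One could hope that these difficulties are special to the maximum norm. In Euclidean space there is a different and much simpler obstruction.

**Lemma 12 (Euclidean space)** *In Euclidean $\mathbb R^k$ let*
$$Y^+=k^{-1/2}\{0,2,\dots,8k\}^k,\qquad Y^-=k^{-1/2}\{-1,1,\dots,8k+1\}^k.$$
*For these classes the function (1) has margin $1/2$ and can be evaluated in $O(k)$ operations. Every Lipschitz circuit with margin $\gamma$ has at least $\frac38e^{2\gamma^2k}$ inputs.*

Here and below, arithmetic operations include comparisons, rounding and square roots.

**Proof** The classes have distance 1, and nearest points are found by rounding each coordinate. This proves the first claim.

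Let $x$ be uniform in $Y^+$ and $x'=x+\epsilon/\sqrt k$, where $\epsilon$ is a vector of independent signs. With probability at least $3/4$, no coordinate of $\sqrt k\,x'$ equals $-1$ or $8k+1$. Given such an $x'$, the vector $\epsilon$ is uniform, and it is also uniform given $x$. For an input $\psi$ with a fixed choice of subgradients,

$$\langle\nabla\psi(x),\epsilon\rangle/\sqrt k\le\psi(x')-\psi(x)\le\langle\nabla\psi(x'),\epsilon\rangle/\sqrt k.$$

By Hoeffding's inequality, the probability that $x'$ is as above and $|\psi(x')-\psi(x)|\ge2\gamma$ is at most $2e^{-2\gamma^2k}$. But the output differs by at least $2\gamma$ on every pair $(x,x')$, and hence so does some input. ■

A general norm lies between these two cases in a precise sense. We use three published results. The first two can be found in Artstein-Avidan et al. (2015). The third is the refinement by Talagrand (1995) of a theorem of Alon and Milman (1983).

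(a) *Dvoretzky–Rogers lemma.* Every $d$-dimensional normed space has a Euclidean norm $|\cdot|\ge\|\cdot\|$ and orthonormal vectors $e_1,\dots,e_{\lfloor d/2\rfloor}$ with $\|e_i\|\ge1/4$.

(b) *Dvoretzky–Milman theorem.* Let $\|\cdot\|\le|\cdot|$, and let $M$ be the expected norm $\|\cdot\|$ of a standard Gaussian vector. Then for every integer $k\le cM^2$ there is a linear map $T$ on $\mathbb R^k$ with $\|a\|_2\le\|Ta\|\le2\|a\|_2$.

(c) Let $v_1,\dots,v_r$ be unit vectors in a normed space. Let $A$ be the average and $W$ the maximum of $\|\sum_i\pm v_i\|$ over all signs. Then there is a set $I$ with $|I|\ge cr/W$ such that for all coefficients $a_i$,
$$\tfrac12\max_{i\in I}|a_i|\le\Big\|\sum_{i\in I}a_iv_i\Big\|\le CA\max_{i\in I}|a_i|.$$

The copy of the maximum norm obtained from (c) can have polynomial distortion. It is therefore essential that Theorem 5 tolerates a polynomial loss of margin.

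**Theorem 13 (Arbitrary norms)** *Let $\mathcal B$ be a real normed space of dimension $d\ge C$. There are a subspace $\mathcal X\subset\mathcal B$ and two compact classes in $\mathcal X$ with the following properties.*

1. *Some 1-Lipschitz function on $\mathcal X$ has margin $1/200$ and can be evaluated with $O(d^2)$ arithmetic operations on real numbers.*
2. *For $d^{-1/40}\le\gamma\le1$, every Lipschitz circuit with margin $\gamma$ has size at least $\exp(c\gamma^5d^{1/7})$.*

**Proof** Choose the Euclidean norm of (a), and let $M$ be as in (b).

Suppose first that $M\ge d^{1/14}$. By (b) we obtain a map $T$ on $\mathbb R^k$ with $k=\lfloor cd^{1/7}\rfloor$. Take its range as $\mathcal X$ and the sets $TY^\pm$ as classes. As $T^{-1}$ is a contraction, composing it with the classifier of Lemma 12 proves the first claim. Composing a circuit of margin $\gamma$ with $T$ and rescaling gives a Euclidean circuit of margin $\gamma/2$. Its size is at least $\frac38\exp(c\gamma^2d^{1/7})$.

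Suppose now that $M<d^{1/14}$. Apply (c) to $v_i=e_i/\|e_i\|$. Here $W\le4\sqrt d$. Moreover $A\le CM$, by the contraction principle and the comparison of random signs with Gaussian variables. We obtain a map $T$ on $\mathbb R^k$, with $c\sqrt d\le k\le\sqrt d$, such that

$$\|a\|_\infty\le\|Ta\|\le Cd^{1/14}\|a\|_\infty.$$

We may assume that $k=m^3n$ with $n$ even. Take the range of $T$ as $\mathcal X$ and the sets $TX^\pm$ as classes. Theorem 4 proves the first claim. A circuit of margin $\gamma$ gives a circuit for $X^\pm$ of margin $\gamma/(Cd^{1/14})$. By Theorem 5 its size is at least

$$c\gamma d^{-1/14}\exp\big(c\gamma^5d^{1/2-5/14}\big)=c\gamma d^{-1/14}\exp\big(c\gamma^5d^{1/7}\big).$$

In both cases $\gamma^5d^{1/7}\ge d^{1/56}$, so the factor in front can be absorbed into the exponent. ■

**Example 1 (Earth mover's distance)** *Differences of probability histograms on any $(d+1)$-point metric space span its Arens–Eells space, which has dimension $d$. Its norm induces the earth mover's distance. The classes of Theorem 13 can be shrunk and translated into the set of histograms, and this multiplies all margins by the same factor. So the theorem applies to the classification of histograms under the earth mover's distance, whatever the ground metric is.*

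## 7. Discussion

The vector lattice of distance functions contains a classifier of optimal margin for every finite training set. We have seen that it need not contain a short one for the underlying problem, even when a cheap Lipschitz classifier exists and most of its margin may be lost. The obstruction lies in the certificate (2). The function of Theorem 4 is itself a short lattice expression in the coordinates, but the rules overestimate its Lipschitz constant by a factor of order $d$. By Theorem 11, no other expression of logarithmic depth improves on this by more than a logarithmic factor.

Two quantitative questions remain open. For the problem of Section 3 and unrestricted depth, the logarithm of the optimal size lies between $c\gamma^5d$ and $C\gamma d$, up to additive logarithmic terms. This settles its order for fixed $\gamma$, but not its dependence on $\gamma$. We also do not know whether $d^{1/7}$ in Theorem 13 can be replaced by $d$, as it can for the Euclidean and the maximum norm.

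Our results concern certificates which treat each operation separately in the maximum norm. They do not cover spectral norm constraints, convex relaxations or randomized smoothing. They do show that a small class of decision functions which keeps a fixed fraction of the margin of every cheap Lipschitz classifier needs an argument beyond (2).

## Appendix A. Proof of Lemma 7

We erase the entries one at a time, as randomly as the two marginals allow. The resulting process is a discrete Schrödinger bridge. Convexity of the relative entropy along such bridges has been studied by Léonard (2017) and Conforti (2019). Here we need a quantitative form for erasures, which we prove directly. The letter $H$ denotes Shannon entropy with natural logarithms.

**The process.** Consider all distributions of chains $w_0\preceq w_1\preceq\dots\preceq w_L$ with $w_j\in\Omega_j$ whose endpoints have the given marginals. This set is convex and compact, and it is nonempty by assumption. Choose its element of maximal entropy. By strict concavity it is unique, and this has three consequences.

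- It is invariant, because the maps $\tau_e$ preserve the constraints.
- It does not change if two consecutive erasures are exchanged, because this preserves the endpoints.
- It is a Markov chain, because the Markov chain with the same distributions of consecutive pairs is admissible and has at least the same entropy.

Put $D_j=\log|\Omega_j|-H(w_j)$, and for $j<L$ put

$$a_j=\log(N-j)-H(w_{j+1}\mid w_j),\qquad b_j=\log(2(j+1))-H(w_j\mid w_{j+1}).$$

These quantities are nonnegative, and $D_0,D_L\le B$. From $|\Omega_j|(N-j)=2(j+1)|\Omega_{j+1}|$ we get

$$D_{j+1}-D_j=a_j-b_j. \tag{12}$$

**Monotonicity.** We claim that for $j\le L-2$,

$$a_{j+1}\ge(1+1/N)\,a_j\qquad\text{and}\qquad b_{j+1}\le b_j. \tag{13}$$

We use the following observation. If two random positions have the same distribution $\nu$ and are never equal, then their mutual information is at least $-\log(1-\sum_i\nu_i^2)$. Indeed, the event that they differ has probability one under the joint distribution and probability $1-\sum_i\nu_i^2$ under the product distribution.

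Condition on $w_j$. The next two erased positions are distinct and have the same distribution $\nu$ on a set of $k=N-j$ positions. By the Markov property, $H(w_{j+1}\mid w_j)-H(w_{j+2}\mid w_{j+1})$ is their conditional mutual information. Using $-\log x\ge1-x$, we obtain

$$a_{j+1}-a_j\ge\mathbb E\left[-\log\frac{1-\sum_i\nu_i^2}{1-1/k}\right]\ge\frac{\mathbb E\big[k\sum_i\nu_i^2-1\big]}{k-1}\ge\frac{\mathbb E\sum_i\nu_i\log(k\nu_i)}N=\frac{a_j}N.$$

Next condition on $w_{j+2}$. Each of the two preceding steps is described by a position and a sign. The two descriptions have the same distribution, and their positions are distinct elements of a set of size $j+2$. Their mutual information is therefore at least $\log\frac{j+2}{j+1}$. By the Markov property,

$$H(w_j\mid w_{j+1})\le H(w_{j+1}\mid w_{j+2})-\log\frac{j+2}{j+1},$$

which is the second inequality in (13).

**A nearly uniform step.** By (12) and (13), the sequence $D_j$ is convex. Hence $0\le D_j\le B$ for all $j$. Let $\ell=\lfloor L/3\rfloor\ge L/5$. Convexity gives

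$$a_\ell-b_\ell\ge\frac{D_\ell-D_0}\ell\ge-\frac B\ell,\qquad a_{2\ell}-b_{2\ell}\le\frac{D_{3\ell}-D_{2\ell}}\ell\le\frac B\ell.$$

By (13), $(a_{2\ell}-b_{2\ell})-(a_\ell-b_\ell)\ge\ell a_\ell/N$. So $a_\ell\le2BN/\ell^2$ and $b_\ell\le a_\ell+B/\ell$, and thus

$$a_\ell+b_\ell\le5BN/\ell^2. \tag{14}$$

**The function $h$.** Let $h$ and $h'$ be the square roots of the densities of $w_\ell$ and $w_{\ell+1}$. Then $h$ is invariant, has norm one, and has the first property of the lemma.

Consider the uniform distribution on comparable pairs $(w,w')\in\Omega_\ell\times\Omega_{\ell+1}$. Both $h(w)^2$ and $h'(w')^2$ are probability densities on this space. The relative entropies of the distribution of $(w_\ell,w_{\ell+1})$ with respect to them are $a_\ell$ and $b_\ell$. The squared $L_2$-distance between square roots of densities is at most their relative entropy. Hence

$$\mathbb E\big(h(w)-h'(w')\big)^2\le2(a_\ell+b_\ell).$$

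Let $U_i$ be the operator on $L_2(\mu_\ell)$ which negates the entry at position $i\in J$. Two points which differ only by the sign at $i$ give the same $w'$ when $i$ is erased. So by the triangle inequality and (14),

$$\sum_{i\in J}\|h-U_ih\|_2^2\le8N(a_\ell+b_\ell)\le\frac{1000\,BN^2}{L^2}.$$

For an edge $e=uv$, invariance gives $h\circ\sigma_u\sigma_v=(\prod_iU_i)h$, where $i$ runs over the positions of $e$. The $U_i$ are commuting orthogonal involutions, so they have a common eigenbasis. If their product has eigenvalue $-1$ on a basis vector, then so does one of the factors. Therefore

$$\|h-h\circ\sigma_u\sigma_v\|_2^2\le\sum_{i\text{ a position of }e}\|h-U_ih\|_2^2.$$

We sum over the edges and apply (3) to $F_u=h\circ\sigma_u$. This gives the second property. ■
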